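# Exponential Lower Bounds for Long-Step Barriers in Extended Formulations

Claude

*Autonomous unpublished manuscript*

We exhibit convex bodies of growing dimension $n$, over which linear optimization is polynomially solvable, with the following property. Suppose that an affine image of a convex domain of any dimension is within Hausdorff distance $\varepsilon$ of the body. Then every $\alpha$-regular self-concordant barrier for that domain has parameter at least $n^{-3}\min\{e^{cn/\alpha},\varepsilon^{-c}\}$, where $c>0$ is absolute. The bound also holds under a weaker long-step condition, which covers hyperbolic barriers and barriers with negative curvature. For exact formulations with polynomial parameter, this determines the best constant in the weaker condition up to a logarithmic factor.

Key words: Convex optimization, interior point methods, self-concordant barriers, regular barriers, long steps, extended formulations, separable matrices

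## 1 Introduction

Suppose that an interior point method is to be applied to the program

$$\text{minimize }\ \langle W,Z\rangle\quad\text{s.t. } Z\in G, \tag{1}$$

where $G$ is an $n$-dimensional convex body. We are free to rewrite (1) first. We may represent $G$, exactly or approximately, as an affine image of a convex domain $Q$ of higher dimension, and then choose a self-concordant barrier for $Q$. We call such a representation a *formulation*. The standard iteration bound is proportional to $\sqrt\vartheta$, where $\vartheta$ is the parameter of the barrier.

For short-step methods a good formulation always exists, since $G$ itself has a barrier with $\vartheta=n$ (Nesterov and Nemirovski (1994), Lee and Yue (2021)). The analysis of long steps asks for more: the Hessian should remain informative over a fixed fraction of the way to the boundary. This holds for self-scaled barriers (Nesterov and Todd (1997)), hyperbolic barriers (Güler (1997)) and barriers with negative curvature (Nesterov and Tunçel (2016)).

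In their work on surfaces of analytic centers, Nesterov and Nemirovski (1998) isolated a condition that involves no algebraic structure. It is a bound on the fourth derivative, called *$\alpha$-regularity*. They proved that their predictor steps are long when the barrier and its Legendre transformation are regular, and they listed barriers with $\alpha\le6$ for linear, quadratic, semidefinite and geometric programming. This raises the question of whether long-step theory is as general as short-step theory. *Does every convex program, or at least every polynomially solvable one, have a formulation with bounded $\alpha$ and polynomial $\vartheta$?*

An answer has to account for extra variables and for approximation. For instance, we shall see that the pyramid $\{(t,s)\in\mathbf R^{1+d}:|s|_1\le t\le1\}$ has no barrier with bounded $\alpha$ and polynomial $\vartheta$. Yet $d$ extra variables describe it by $O(d)$ linear inequalities. Likewise, a Euclidean ball has polyhedral approximations of size logarithmic in the inverse accuracy (Ben-Tal and Nemirovski (2001)).

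We show that the answer is negative. Let

$$G_k=\operatorname{conv}\{xx^T\otimes yy^T:\ x\in\mathbf R^{14},\ y\in\mathbf R^k,\ |x|\le1,\ |y|\le1\}. \tag{2}$$

This body has dimension $n=105k(k+1)/2$. Since the size of the first factor is fixed, (1) is polynomially solvable for $G_k$. Nevertheless, every formulation of $G_k$ of accuracy $\varepsilon$ with an $\alpha$-regular barrier satisfies

$$\vartheta\ \ge\ n^{-3}\min\{e^{cn/\alpha},\ \varepsilon^{-c}\}, \tag{3}$$

with an absolute constant $c>0$. The number of extra variables is unrestricted. The domain need not be semialgebraic, the barrier need not be computable, and nothing is assumed about its Legendre transformation.

We prove (3) for the larger class of *$\alpha$-long* barriers. For these, second differences agree with the Hessian, within a factor of 2, over a fraction $1/\alpha$ of the way to the boundary. Self-concordance alone makes a barrier with parameter $n$ a $12n$-long one. By (3), an exact formulation of $G_k$ with polynomial parameter can improve on this by a factor $O(\ln n)$ at most. Note that (3) bounds the barrier parameter, and thus the guarantees based on it. It is not a lower bound on the iteration count of a particular algorithm.

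Lower bounds for extended formulations go back to Yannakakis (1991). For semidefinite formulations of combinatorial problems, see Lee, Raghavendra and Steurer (2015) and the recent exponential bounds of Kothari and Lin (2026) and OpenAI (2026). Closest to our subject are Scheiderer (2018), who found convex semialgebraic sets with no semidefinite representation, and Fawzi (2021), who showed that sets of separable states are among them, except in the smallest dimensions. Gharibian, Hecht and Rudolph (2026) bound the size of approximate semidefinite formulations of separable states. Averkov (2019) and Saunderson (2020) obtain obstructions for products of small semidefinite cones and of cones with short chains of faces. These results prescribe the type of the constraints, and for that type they can be stronger than ours. In (3) the constraints are arbitrary, and only the analytic property behind long steps is assumed.

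Section 2 contains the definitions. In Section 3 we show that a domain with a section close to a pyramid admits no long barrier with a small parameter. The random walk used there is in the spirit of Kurzweil's (1954) obstruction to smoothness on $\ell_1$. Random signs also appear in the barrier lower bound of Bubeck, Cohen, Lee and Li (2018). In Section 4 we find such a section in every sufficiently accurate formulation of $G_k$. The idea of magnifying a lift near a generic extreme point comes from Scheiderer and Fawzi, who rely on the generic smoothness of algebraic or semialgebraic maps. We obtain smoothness by averaging instead. Section 5 contains the main results, and Section 6 applies them to other sets.

## 2 Long-step formulations: preliminaries

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. Unless stated otherwise, $|\cdot|$ is the Euclidean norm, which for matrices is the Frobenius norm.

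### 2.1 Self-concordant and regular barriers

Let $Q\subset\mathbf R^N$ be nonempty, open and convex. For a smooth convex function $F$ on $Q$, put

$$q_u(h)=D^2F(u)[h,h],\qquad S(u,h)=F(u+h)+F(u-h)-2F(u),$$

$$\|h\|_u=\inf\{1/t:\ t>0,\ u\pm th\in Q\}.$$

**Definition 2.1** A convex $C^3$ function $F$ on $Q$ is a *barrier with parameter $\vartheta\ge1$* if it tends to $\infty$ at the boundary of $Q$ and

$$|D^3F(u)[h,h,h]|\le2q_u(h)^{3/2},\qquad |DF(u)[h]|^2\le\vartheta\, q_u(h)$$

for all $u\in Q$ and all $h$. Following Nesterov and Nemirovski (1998), we call it *$\alpha$-regular*, $\alpha\ge1$, if it is $C^4$ and

$$|D^4F(u)[h,h,h,h]|\le\alpha(\alpha+1)\,q_u(h)\,\|h\|_u^2 .$$

Parameters add when barriers are added, and they are preserved under affine substitutions whose image meets the domain. We also need the following standard facts (Nesterov and Nemirovski (1994), Chapter 2; for (iii), Nesterov (2004), Theorem 4.2.5).

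**Proposition 2.1** *Let $F$ be a barrier for $Q$ with parameter $\vartheta$, and let $u,v\in Q$.*

(i) *If $r=q_u(h)^{1/2}<1$, then $u+h\in Q$ and $(1-r)^2q_u\le q_{u+h}\le(1-r)^{-2}q_u$. In particular, $\|h\|_u^2\le q_u(h)$ for every $h$.*

(ii) *$DF(u)[v-u]\le\vartheta$.*

(iii) *If $DF(u)[v-u]\ge0$, then $q_u(v-u)^{1/2}\le3\vartheta$. In particular, $q_u(h)^{1/2}\le3\vartheta\|h\|_u$ for every $h$.*

### 2.2 Long barriers

**Definition 2.2** A barrier is *$\alpha$-long*, $\alpha\ge2$, if

$$\tfrac12q_u(h)\le S(u,h)\le2q_u(h)\quad\text{whenever }u\in Q,\ \|h\|_u\le1/\alpha. \tag{4}$$

**Proposition 2.2**

(i) *Sums and affine substitutions preserve the class of $\alpha$-long barriers.*

(ii) *An $\alpha$-regular barrier is $3\alpha$-long.*

(iii) *A barrier with parameter $\vartheta$ is $12\vartheta$-long.*

(iv) *A logarithmically homogeneous barrier with negative curvature is $4$-long. This includes self-scaled and hyperbolic barriers.*

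(v) *The logarithmic barriers for a half-space and for a Euclidean ball are $2$-long.*

**Proof.** (i) Both $S$ and $q$ are additive in $F$, and $\|h\|_u$ can only grow when the domain shrinks. All three quantities commute with affine substitutions.

For (ii)–(iv), put $\psi(t)=q_{u+th}(h)+q_{u-th}(h)$. Then $\psi(0)=2q_u(h)$, $\psi'(0)=0$ and $S(u,h)=\int_0^1(1-t)\psi(t)\,dt$. It therefore suffices to show that $\psi$ stays within a factor of 2 of $\psi(0)$ on $[0,1]$.

(ii) If $\|h\|_u\le1/(3\alpha)$, then $\|h\|_{u+th}\le1/(2\alpha)$ for $|t|\le1$, so $|\psi''|\le\psi/2$. Hence $|\psi(t)-\psi(0)|\le\frac14\max_{[0,1]}\psi$, which gives $\frac23\psi(0)\le\psi\le\frac43\psi(0)$.

(iii) Proposition 2.1(iii) gives $q_u(h)^{1/2}\le1/4$, and Proposition 2.1(i) applies.

(iv) Such barriers satisfy $(1+\|h\|_u)^{-2}q_u\le q_{u+h}\le(1-\|h\|_u)^{-2}q_u$ when $\|h\|_u<1$. See Dahl, Tunçel and Vandenberghe (2025), Proposition 3.2.

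(v) On a line, each of these barriers is a sum of terms $-\ln\ell$ with $\ell$ affine. For one such term, $q=r^2$ and $S=-\ln(1-r^2)$, where $|r|\le\|h\|_u\le1/2$. ∎

### 2.3 Formulations

**Definition 2.3** An *$\varepsilon$-formulation* of a compact convex set $G$ consists of a nonempty open convex set $Q$ in some $\mathbf R^N$, a barrier $F$ for $Q$, and an affine map $\pi$ such that the Hausdorff distance between $\pi(Q)$ and $G$ is at most $\varepsilon$. It is *exact* if $\operatorname{cl}\pi(Q)=G$.

By Proposition 2.2(i), allowing strictly feasible linear equations in a formulation would change nothing.

We regard $G_k$ as a subset of $E_k=\mathbf S^{14}\otimes\mathbf S^k$, where $\mathbf S^k$ is the space of symmetric matrices of order $k$. If $K_k$ is the closed convex cone generated by the matrices $xx^T\otimes yy^T$, then $G_k=\{Z\in K_k:\operatorname{tr}Z\le1\}$.

## 3 Pyramids

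Let

$$P_d=\{(t,s)\in\mathbf R\times\mathbf R^d:\ |s|_1\le t\le1\}.$$

We write $e,e_1,\dots,e_d$ for the coordinate vectors. The vertices of $P_d$ are $0$ and $e\pm e_i$.

**Definition 3.1** A *$\kappa$-pyramid of order $d$* in $Q$ is an affine map $u:\mathbf R^{1+d}\to\mathbf R^N$ with $u(P_d)\subset Q$ that has the following property. For every $\sigma\in\{\pm1\}^d$ there is an affine function $\ell_\sigma$, positive on $Q$, such that

$$|\ell_\sigma(u(t,s))-(t-\sigma^Ts)|\le\kappa\quad\text{on }P_d. \tag{5}$$

**Theorem 3.1** *Let $Q$ have an $\alpha$-long barrier $F$ with parameter $\vartheta$, and let $J\ge1$ be an integer. If $Q$ contains a $\kappa$-pyramid of order $d$, where $d\ge J\lceil2^{13}\alpha\rceil$ and $\kappa\le4^{-J}/8$, then*

$$\alpha\vartheta\ge2^{J-12}.$$

**Proof.** We shall repeatedly divide the distance to the lateral boundary of $P_d$ by 4 while at most doubling the slope of the barrier.

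$1^0$. For $p=(t,s)\in P_d$, set

$$f(p)=F(u(p))-2\vartheta t,\qquad \gamma(p)=-Df(p)[e],\qquad \delta(p)=t-|s|_1 .$$

We transfer the notation $q$, $S$, $\|\cdot\|$ to $\mathbf R^{1+d}$ by means of $u$. The linear term in $f$ affects neither $q$ nor $S$.

Suppose that $t\le1/2$ and $\delta(p)>0$. Then $p\pm h\in P_d$ whenever $|h|_1\le\delta(p)$, so

$$\|h\|_p\le|h|_1/\delta(p). \tag{6}$$

For $b=e\pm e_i$ we also have $p+b/2\in P_d$, and Proposition 2.1(ii) gives $Df(p)[b]\le0$. In particular, $\gamma(p)\ge0$.

$2^0$. We claim that if $t\le1/4$ and $\delta(p)>0$, then

$$q_p(e)+q_p(e_i)\le\frac{128\,\alpha\,\gamma(p)}{\delta(p)},\qquad i=1,\dots,d. \tag{7}$$

Let $b=e\pm e_i$, $r=\delta(p)/(4\alpha)$ and $a_j=f(p+jrb)-f(p+(j+1)rb)$. By convexity and $1^0$,

$$a_{-1}\ge a_0\ge a_1\ge a_2\ge0.$$

Since $\delta(p+rb)\ge\delta(p)$, inequality (6) allows us to use (4) at $p$ and at $p+rb$, with the displacements $rb$ and $2rb$. Therefore

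$$\begin{aligned}
\tfrac12r^2q_p(b)&\le S(p,rb)=a_{-1}-a_0\\
&\le a_{-1}+a_0-a_1-a_2=S(p+rb,2rb)\\
&\le16\,S(p+rb,rb)=16(a_0-a_1)\le-16\,r\,Df(p)[b].
\end{aligned}$$

Averaging over the two choices of $b$ gives (7).

$3^0$. Put $l=\lceil2^{13}\alpha\rceil$. Let $p=(t,s)$ satisfy $\delta(p)=\delta>0$ and $t+\delta/4\le1/4$, and let $s$ vanish in $l$ coordinates $i_1,\dots,i_l$. We construct a point $p^+$ with first coordinate $t+\delta/4$, changing $s$ only in these coordinates, such that

$$\delta(p^+)=\delta/4,\qquad \gamma(p^+)\le2\gamma(p). \tag{8}$$

Start from $p_0=p$ and, with independent uniform signs, let

$$p_j'=p_{j-1}+\frac{\delta}{8l}\,e,\qquad p_j=p_j'\pm\frac\delta l\,e_{i_j},\qquad j=1,\dots,l .$$

At all these points $\delta(\cdot)\ge\delta/8$, and $\delta(p_l)=\delta/8$ for every choice of signs. Using (6), (4), (7) and finally convexity, we get

$$\begin{aligned}
\mathbf E[f(p_j)\mid p_{j-1}]&\le f(p_j')+\frac{\delta^2}{l^2}\,q_{p_j'}(e_{i_j})\le f(p_j')+\frac{2^{10}\alpha\delta}{l^2}\,\gamma(p_j')\\
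&\le f(p_j')+\frac{\delta}{8l}\,\gamma(p_j')\le f(p_{j-1}).
\end{aligned}$$

Thus $\mathbf Ef(p_l)\le f(p)$.

Let $p^+=p_l+(\delta/8)e$. Then $\delta(p^+)=\delta/4$ and $\mathbf Ep^+=p+(\delta/4)e$. The gradient inequality at $p$ gives $\mathbf Ef(p^+)\ge f(p)-(\delta/4)\gamma(p)$. The gradient inequality at $p^+$ now yields

$$\frac\delta8\,\mathbf E\gamma(p^+)\le\mathbf Ef(p_l)-\mathbf Ef(p^+)\le\frac\delta4\,\gamma(p).$$

Hence some choice of signs satisfies (8).

$4^0$. Start at $(1/8,0)$. Proposition 2.1(ii), applied with the vertex $0$, shows that $\gamma\le10\vartheta$ there. Apply $3^0$ successively $J$ times, using new coordinates each time. The coordinate $t$ stays below $1/6$. We arrive at a point $p$ with

$$\delta:=\delta(p)=4^{-J}/8,\qquad\gamma(p)\le10\cdot2^J\vartheta.$$

Choose $\sigma$ with $\sigma^Ts=|s|_1$. By (5), the function $\ell_\sigma\circ u$ is at most $2\delta$ at $p$, and its derivative along $e$ is at least $1-2\kappa\ge1/2$. Since $\ell_\sigma>0$ on $Q$, it follows that $\|e\|_p\ge1/(4\delta)$. Proposition 2.1(i) and (7) give

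$$\frac1{16\delta^2}\le\frac{128\,\alpha\,\gamma(p)}\delta .$$

Consequently $2^{-11}\le\alpha\delta\gamma(p)\le\frac54\,2^{-J}\alpha\vartheta$, which proves the theorem. ∎

The interior of $P_d$ contains $\kappa$-pyramids of order $d$ for every $\kappa>0$. Theorem 3.1 therefore justifies the example in the Introduction.

## 4 Pyramids in formulations of $G_k$

### 4.1 A pyramid of separable matrices

Given a finite set $\Theta\subset\mathbf R^7$ and a map $y:\Theta\to\mathbf R^M$, let

$$Z[y]=\frac1{|\Theta|}\sum_{\theta\in\Theta}(1,\theta)(1,\theta)^T\otimes y(\theta)y(\theta)^T .$$

**Lemma 4.1** *Let $m\ge1$, $M=48m+1$, $d=m^2$ and $0<\kappa\le1/2$. There exist a finite set $\Theta\subset[-2,2]^7$ and maps $y^0,y_1^\pm,\dots,y_d^\pm:\Theta\to[-2,2]^M$, whose values have at most 13 nonzero entries, with the following properties.*

(i) *The matrix $Z[y_i^+]+Z[y_i^-]$ does not depend on $i$.*

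(ii) *For every $\sigma\in\{\pm1\}^d$ there is a linear functional $f_\sigma$ on $\mathbf S^8\otimes\mathbf S^M$, of norm at most $(m/\kappa)^C$, which is nonnegative on all matrices $xx^T\otimes yy^T$ and satisfies*

$$|f_\sigma(Z[y^0])|\le3\kappa,\qquad |f_\sigma(Z[y_i^\pm])-(1\mp\sigma_i)|\le3\kappa .$$

The construction uses the fact that parity on $\{\pm1\}^5$ is orthogonal to all polynomials of degree at most four. Linear relations among point evaluations play a similar part in the theory of nonnegative polynomials; see Blekherman (2012).

**Proof.** $1^0$. For $j=1,\dots,m$, let

$$\Lambda_j=\Big\{\pm\sqrt{1+j/(2m)},\ \pm\sqrt{1-j/(2m)}\Big\},\qquad\Lambda=\bigcup_j\Lambda_j .$$

The uniform distribution on each $\Lambda_j$ has mean 0 and variance 1. The $4m$ elements of $\Lambda$ are at least $1/(5m)$ apart. Set $\Theta=\{\pm1\}^5\times\Lambda\times\Lambda$. It is the disjoint union of the $d$ sets $\{\pm1\}^5\times\Lambda_j\times\Lambda_{j'}$, which we denote by $\Theta_1,\dots,\Theta_d$.

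Write $\xi$ for the first five coordinates of $\theta$, and define

$$\varphi=\tfrac12(\xi_1\xi_2-\xi_3\xi_4\xi_5),\qquad\psi=\tfrac12(\xi_1+\xi_2\xi_3\xi_4\xi_5),\qquad\chi=\xi_1\xi_2\xi_3\xi_4\xi_5 .$$

On the cube, $\varphi$ and $\psi$ take the values $0,\pm1$, and

$$\varphi^2=\tfrac12(1-\chi),\qquad\psi^2=\tfrac12(1+\chi),\qquad\varphi\psi=0.$$

Split $y\in\mathbf R^M$ into a scalar $y_0$ and blocks $v^\lambda,w^\mu\in\mathbf R^6$, $\lambda,\mu\in\Lambda$. The entries of a block are indexed by $0,\dots,5$. Let $e_0$ be the coordinate vector of $y_0$. For $\theta=(\xi,\lambda,\mu)\in\Theta$, let $g=g(\theta)$ have $v^\lambda=w^\mu=(1,\xi)$ and all other entries zero.

Define $y^0=\sqrt2(\varphi e_0+\varphi^2g)$. Let $y_i^\pm=y^0$ outside $\Theta_i$, and on $\Theta_i$ let

$$y_i^\pm=\sqrt2\left(\frac{\varphi}{\sqrt{1-\kappa}}\,e_0+\Big(\sqrt{1-\kappa}\;\varphi^2+\sqrt{\kappa(\psi^2\pm\psi)}\Big)g\right).$$

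These maps have the stated size and sparsity.

$2^0$. On $\Theta_i$ we have

$$y_i^\pm(y_i^\pm)^T-y^0(y^0)^T=\frac{\kappa(1-\chi)}{1-\kappa}\,e_0e_0^T+2\kappa(\chi\pm\psi)\,gg^T .$$

For fixed $\lambda,\mu$, the entries of $(1,\theta)(1,\theta)^T\otimes gg^T$ have degree at most four in $\xi$. Hence all terms containing $\chi$ average to zero. The average of $(1,\theta)(1,\theta)^T$ over $\Theta_i$ is the identity $I_8$. Therefore

$$Z[y_i^+]+Z[y_i^-]=2Z[y^0]+\frac{2\kappa}{(1-\kappa)d}\,I_8\otimes e_0e_0^T,$$

which proves (i).

$3^0$. Given $\sigma$, put $\sigma_{\lambda\mu}=\sigma_i$ when $\{\pm1\}^5\times\{(\lambda,\mu)\}\subset\Theta_i$. For arbitrary $\theta\in\mathbf R^7$ and $y\in\mathbf R^M$, define

$$\begin{aligned}
\Phi_\sigma(\theta,y)={}&y_0^2-y_0\sum_\lambda(\xi_1v_2^\lambda-\xi_3\xi_4v_5^\lambda)+\sum_\lambda(v_0^\lambda)^2\\
&-\frac12\sum_{\lambda,\mu}\sigma_{\lambda\mu}\,(v_0^\lambda w_1^\mu+\xi_2\xi_4v_3^\lambda w_5^\mu).
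\end{aligned}$$

Call a pair $(\theta,y)$ *consistent* if $\theta\in\Theta$ and $y=y_0e_0+rg(\theta)$ for some real $r$. At a consistent pair with $\theta\in\Theta_i$,

$$\Phi_\sigma=(y_0-r\varphi)^2+r^2(\psi^2-\sigma_i\psi)\ge0. \tag{9}$$

To measure inconsistency, put $\xi_0=1$ and

$$R(\xi,v)=\sum_{0\le a<b\le5}(\xi_av_b-\xi_bv_a)^2+\sum_{a=1}^5(\xi_av_a-v_0)^2,$$

$$\begin{aligned}
\Psi(\theta,y)={}&\sum_\lambda\big[R(\xi,v^\lambda)+(\theta_6-\lambda)^2(v_0^\lambda)^2\big]+\sum_\mu\big[R(\xi,w^\mu)+(\theta_7-\mu)^2(w_0^\mu)^2\big]\\
&+\Big(\sum_\lambda v_0^\lambda-\sum_\mu w_0^\mu\Big)^2 .
\end{aligned}$$

The polynomial $\Psi$ vanishes at consistent pairs. In the Appendix we prove that, for an absolute constant $C_0$,

$$\Phi_\sigma\ge-C_0m^4\sqrt\Psi\quad\text{whenever }(1+|\theta|^2)|y|^2=1. \tag{10}$$

Set $\eta=\kappa^2/(252d)$. By (10), the arithmetic-geometric mean inequality and homogeneity in $y$, the polynomial

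$$\frac d\kappa\left(\Phi_\sigma+\frac{C_0^2m^8}{4\eta}\,\Psi+\eta\,(1+|\theta|^2)|y|^2\right) \tag{11}$$

is nonnegative everywhere. It is a quadratic form in $y$ whose coefficients have degree at most two in $\theta$. Hence it equals $f_\sigma((1,\theta)(1,\theta)^T\otimes yy^T)$ for a linear functional $f_\sigma$. The size of its coefficients gives the required norm bound. By homogeneity and continuity, $f_\sigma$ is nonnegative on all $xx^T\otimes yy^T$.

$4^0$. All our maps produce consistent pairs, with $1+|\theta|^2\le9$ and $|y|^2\le28$. The last two terms of (11) therefore contribute between $0$ and $\kappa$ to each value $f_\sigma(Z[y])$. By (9), the average of $\Phi_\sigma$ over $\Theta$ is zero for $y^0$, while for $y_i^\pm$ it is

$$\frac\kappa d\Big(\frac\kappa{1-\kappa}+1\mp\sigma_i\Big).$$

Since $\kappa/(1-\kappa)\le2\kappa$, assertion (ii) follows. ∎

### 4.2 An averaging lemma

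Arbitrary preimages of the matrices in Lemma 4.1 need not satisfy the linear relations (i). We shall restore these relations approximately by averaging over random affine subspaces. The Fourier argument is of a classical type, familiar from plane transforms and from velocity averaging (Golse, Lions, Perthame and Sentis (1988)). What matters here is that its constant does not depend on $M$ or on the dimension of the range.

Let $z$ be a Borel map from the box

$$\mathcal B=[-1,8]^7\times[0,1]^6\times[-1,M+9]^M\times[0,1]^8$$

to a Euclidean space. Choose $\omega=(a_0,A,b_0,B)$ uniformly in

$$[0,1]^7\times[0,1]^{7\times6}\times[0,M]^M\times[0,1]^{M\times8}.$$

For $(\theta,y)\in[-1,1]^{7+M}$, put

$$z_\omega(\theta,y)=\int_{[0,1]^6}\int_{[0,1]^8}z(a_0+\theta+Aa',\,a',\,b_0+y+Bb',\,b')\,db'\,da' .$$

We write $\langle\zeta\rangle=\max\{1,|\zeta|_\infty\}$.

**Lemma 4.2** *Suppose that $|z|\le H$. Let $\nu$ be a finitely supported signed measure on $[-1,1]^{7+M}$ whose transform $\widehat\nu(\eta,\zeta)=\int e^{\mathrm i(\eta^T\theta+\zeta^Ty)}d\nu$ satisfies*

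$$|\widehat\nu(\eta,\zeta)|\le\Delta\,\langle\eta\rangle^3\langle\zeta\rangle^4 .$$

*Then $\mathbf E_\omega\big|\int z_\omega\,d\nu\big|^2\le C\Delta^2H^2$.*

**Proof.** Extend $z$ by zero. Then

$$\int|z|^2\le9^7(M+10)^MH^2\le CM^MH^2.$$

For fixed $A,B$, regard $D=\int z_\omega\,d\nu$ as a function of $(a_0,b_0)$ on the whole of $\mathbf R^{7+M}$. Let $\tilde z$ be the Fourier transform of $z$ in its first and third arguments. The Fourier transform of $D$ is

$$\widehat\nu(\eta,\zeta)\iint\tilde z(\eta,a',\zeta,b')\,e^{\mathrm i\eta^TAa'+\mathrm i\zeta^TBb'}\,db'\,da' . \tag{12}$$

Every square integrable vector function $h$ on $[0,1]^6$ satisfies

$$\mathbf E_A\Big|\int h(a')e^{\mathrm i\eta^TAa'}da'\Big|^2\le(2\pi)^6\langle\eta\rangle^{-6}\int|h|^2 .$$

For $|\eta|_\infty\le1$ this follows from the Cauchy–Schwarz inequality. Otherwise it follows from Plancherel's identity, because the six coordinates of $A^T\eta$ are independent and have densities at most $1/|\eta|_\infty$. The same estimate holds for $B$ and $\zeta$, with 8 in place of 6.

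Applying the two estimates in turn, we bound the mean square of (12) by $C\Delta^2\iint|\tilde z|^2db'da'$. Integration over $(\eta,\zeta)$ gives

$$\mathbf E_{A,B}\int|D|^2\le C\Delta^2\int|z|^2\le C\Delta^2M^MH^2 .$$

It remains to note that the density of $(a_0,b_0)$ is at most $M^{-M}$. ∎

### 4.3 Lifting the pyramid

The next result makes no long-step assumption.

**Theorem 4.1** *There is an absolute constant $C_1$ with the following property. Let $m\ge1$, $k\ge48m+10$ and $0<\kappa\le1/2$. Let $(Q,F,\pi)$ be an $\varepsilon$-formulation of $G_k$ with parameter $\vartheta$, where*

$$0<\varepsilon\le\Big(\frac\kappa{m\vartheta}\Big)^{C_1}.$$

*Then $Q$ contains a $4\kappa$-pyramid of order $m^2$.*

**Proof.** We use the objects of Lemma 4.1.

$1^0$. For $(a,a',b,b')\in\mathcal B$, let

$$X(a,a',b,b')=\bar x\bar x^T\otimes\bar y\bar y^T,\qquad \bar x=\frac{(1,a,a')}L\in\mathbf R^{14},\quad \bar y=\frac{(1,b,b',0)}L\in\mathbf R^k,$$

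where $L=22M^2$. Then $X$ takes values in $G_k$. Using a finite $\varepsilon$-net of $G_k$, choose a Borel map $z:\mathcal B\to Q$ with finitely many values such that

$$|\pi(z(\cdot))-X(\cdot)|\le3\varepsilon. \tag{13}$$

Intersect $Q$ with an open ball containing these values. The intersection has a barrier with parameter $\vartheta+1$. Move the origin of $\mathbf R^N$ to the minimizer of this barrier, and equip $\mathbf R^N$ with the Euclidean norm given by its Hessian there. By Proposition 2.1(i) and (iii), the open unit ball lies in $Q$, and $|z|\le6\vartheta$.

$2^0$. Let $\tau\in(0,1/2]$, to be chosen below. For each map $y$ of Lemma 4.1, let $\nu[y]$ be the distribution of $(\tau^2\theta,\pm\tau^3y(\theta))$, where $\theta\in\Theta$ and the sign are independent and uniform. Put

$$z[y]=\int z_\omega\,d\nu[y].$$

This is a convex combination of values of $z$, so it belongs to $Q$.

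Consider the signed measures

$$\nu_i=\tfrac12\big(\nu[y_i^+]+\nu[y_i^-]-\nu[y_1^+]-\nu[y_1^-]\big).$$

The transform of $\nu[y]$ is the average over $\Theta$ of

$$e^{\mathrm i\tau^2\eta^T\theta}\cos(\tau^3\zeta^Ty(\theta)).$$

Replacing the cosine by $1-\frac12\tau^6(\zeta^Ty(\theta))^2$ causes an error of at most $C\tau^{12}|\zeta|_\infty^4$. The term with 1 is independent of $y$ and cancels in $\widehat\nu_i$.

In the other term, replace the exponential by its Taylor polynomial of degree two. The error is at most $C\tau^{12}|\eta|_\infty^3|\zeta|_\infty^2$. What remains is a linear function of $Z[y]$, and it cancels in $\widehat\nu_i$ by Lemma 4.1(i).

Thus Lemma 4.2 applies to every $\nu_i$, with $\Delta=C\tau^{12}$. Summing its estimate over the $m^2$ indices, we can fix an $\omega$ for which all the vectors $r_i=\int z_\omega\,d\nu_i$ satisfy

$$|r_i|<\beta:=Cm\vartheta\tau^{12}. \tag{14}$$

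$3^0$. Define

$$u(t,s)=\frac1{1+\beta}\left((1-t)z[y^0]+t\,\frac{z[y_1^+]+z[y_1^-]}2+\sum_is_i\,\frac{z[y_i^+]-z[y_i^-]}2\right).$$

At the vertices of $P_d$,

$$u(0)=\frac{z[y^0]}{1+\beta},\qquad u(e\pm e_i)=\frac{z[y_i^\pm]-r_i}{1+\beta}.$$

By (14), each of these points has the form $(z[y]+\beta v)/(1+\beta)$ with $|v|<1$, so that $v\in Q$. Hence $u(P_d)\subset Q$.

The diameter of $\pi(Q)$ is at most 4. Therefore the image under $\pi$ of each of these points is within $4\beta$ of the corresponding $\pi(z[y])$.

$4^0$. Consider the linear maps

$$U(x_0,a,a')=L\big(x_0,\ \tau^{-2}(a-x_0a_0-Aa')\big),\qquad V(y_0,b,b',b'')=L\tau^{-3}(b-y_0b_0-Bb'),$$

where $b''$ stands for the unused coordinates of $\mathbf R^k$. Let $\mathcal L(Z)=(U\otimes V)Z(U\otimes V)^T$. This map preserves matrices of the form $xx^T\otimes yy^T$, so $f_\sigma\circ\mathcal L\ge0$ on $G_k$. The norm of $f_\sigma\circ\mathcal L$ is at most

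$$\Gamma=(m/\kappa)^C\tau^{-10}.$$

It follows that $\ell_\sigma=f_\sigma\circ\mathcal L\circ\pi+2\Gamma\varepsilon$ is positive on $Q$.

By construction,

$$\mathcal L\big(X(a_0+\tau^2\theta+Aa',\,a',\,b_0\pm\tau^3y+Bb',\,b')\big)=(1,\theta)(1,\theta)^T\otimes yy^T .$$

Together with (13), this shows that $\pi(z[y])$ is within $3\varepsilon$ of a matrix that $\mathcal L$ maps to $Z[y]$. By $3^0$ and Lemma 4.1(ii), at every vertex of $P_d$, and hence on all of $P_d$,

$$|\ell_\sigma(u(t,s))-(t-\sigma^Ts)|\le3\kappa+\Gamma(5\varepsilon+4\beta).$$

If $\varepsilon\le\tau^{12}$, the last term is at most $(m/\kappa)^C\vartheta\tau^2$. It is at most $\kappa$ for $\tau=(\kappa/(m\vartheta))^{C_2}$, with a sufficiently large absolute constant $C_2$. Take $C_1=12C_2$. ∎

## 5 Main results

### 5.1 The lower bound

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $n=105k(k+1)/2$ and $0<\varepsilon<1$. If the barrier of an $\varepsilon$-formulation of $G_k$ has parameter $\vartheta$ and is $\alpha$-long or $\alpha$-regular, then*

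$$\vartheta\ge n^{-3}\min\{e^{cn/\alpha},\ \varepsilon^{-c}\}.$$

*If the formulation is exact, then $\vartheta\ge n^{-3}e^{cn/\alpha}$.*

**Proof.** By Proposition 2.2(ii), it suffices to treat $\alpha$-long barriers. We may assume that $\alpha\le n$ and $k\ge58$, since otherwise $e^{cn/\alpha}\le n^3$ for small $c$.

Let $m=\lfloor(k-10)/48\rfloor$, so that $m^2\ge cn$. Let $J$ be the least integer with $2^{J-12}>\alpha\vartheta$, and put $\kappa=4^{-J}/32$. Then

$$2^J\le2^{13}\alpha\vartheta\le n^3\vartheta.$$

If $J\lceil2^{13}\alpha\rceil>m^2$, this already gives $n^3\vartheta\ge e^{cn/\alpha}$.

Otherwise Theorem 3.1 and the choice of $J$ show that $Q$ contains no $4\kappa$-pyramid of order $m^2$. By Theorem 4.1,

$$\frac1\varepsilon<\Big(\frac{m\vartheta}\kappa\Big)^{C_1}\le(n^3\vartheta)^{3C_1},$$

so $n^3\vartheta\ge\varepsilon^{-c}$. Finally, an exact formulation is an $\varepsilon$-formulation for every $\varepsilon>0$. ∎

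In particular, take $\varepsilon=e^{-n}$. Then the theorem excludes a family of formulations with $\alpha=o(n/\ln n)$ and parameter polynomial in $n$ and $\ln(1/\varepsilon)$.

### 5.2 Tractability and sharpness

**Proposition 5.1**

(i) *For rational $W\in E_k$ and rational $\rho$, one can decide in polynomial time whether $\langle W,Z\rangle\le\rho$ on $G_k$. The weak optimization and separation problems for $G_k$ are polynomially solvable.*

(ii) *$G_k$ has an exact formulation with a $12n$-long barrier of parameter $n$.*

(iii) *For $0<\varepsilon<1$, $G_k$ has an $\varepsilon$-formulation with a $2$-regular barrier of parameter at most $k(C/\varepsilon)^{13}$.*

**Proof.** (i) Define $W(x)\in\mathbf S^k$ by $y^TW(x)y=\langle W,xx^T\otimes yy^T\rangle$. The inequality is valid exactly when $\rho\ge0$ and $\rho|x|^2I-W(x)\succeq0$ for all $x$. The latter condition says that all coefficients of $\det(sI+\rho|x|^2I-W(x))$, as a polynomial in $s$, are nonnegative for all $x$.

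These coefficients are polynomials of degree at most $2k$ in 14 variables, and interpolation computes them in polynomial time. Their nonnegativity is decidable in polynomial time because the number of variables is fixed (Renegar (1992)).

The body $G_k$ lies in the unit ball and contains an explicit full-dimensional simplex of polynomial encoding length. The second assertion therefore follows from the equivalence of weak validity, optimization and separation (Grötschel, Lovász and Schrijver (1988), Chapter 4).

(ii) The universal barrier has parameter $n$ (Lee and Yue (2021)). Apply Proposition 2.2(iii).

(iii) Take an $\varepsilon/2$-net $\{x_j\}$ of the unit sphere in $\mathbf R^{14}$ with at most $(C/\varepsilon)^{13}$ points. Let

$$Q=\Big\{(Y_j):\ Y_j\succ0,\ \sum_j\operatorname{tr}Y_j<1\Big\},\qquad\pi(Y)=\sum_jx_jx_j^T\otimes Y_j .$$

The standard logarithmic barrier for $Q$ is 2-regular (Nesterov and Nemirovski (1998), Section 6.2) and has the stated parameter. ∎

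Theorem 5.1 is thus sharp in two respects.

- Fix $a\ge1$. Among exact formulations with $\vartheta\le n^a$, the best constant $\alpha$ in (4) lies between $cn/((a+3)\ln n)$ and $12n$.
- For $e^{-n}\le\varepsilon\le n^{-C}$, the best parameter of a 6-regular $\varepsilon$-formulation lies between $\varepsilon^{-c}$ and $\varepsilon^{-C}$.

## 6 Application examples

### 6.1 Formulations assembled from building blocks

Let $a\ge1$, and consider an $\varepsilon$-formulation of $G_k$ given by a strictly feasible system of convex constraints. Suppose that the barrier of each constraint is $a$-regular, or has negative curvature, or has parameter at most $a$. By Proposition 2.2, the sum of these barriers is $12a$-long. Their total parameter is therefore at least

$$n^{-3}\min\{e^{cn/a},\varepsilon^{-c}\}. \tag{15}$$

With $a=6$, this covers every mixture of linear, second-order cone, semidefinite, hyperbolic and geometric programming constraints.

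It also covers arbitrary convex constraints that each involve at most $a$ affine forms, since such a constraint has a barrier with parameter $a$. The number of these constraints must be at least (15) divided by $a$.

### 6.2 Separable quantum states

The bounds of Theorem 5.1 hold as well for the set of separable states on $\mathbf C^{15}\otimes\mathbf C^{k+1}$. Indeed, in each Hermitian factor take the real part and delete the last row and column. The tensor product of these two real-linear maps is a contraction, and it maps the separable states onto $G_k$.

### 6.3 Robust linear matrix inequalities

The dual cone $K_k^*$ consists of the $k\times k$ matrices $W(x)$, quadratic and homogeneous in $x\in\mathbf R^{14}$, that are positive semidefinite for every $x$. For this cone we obtain a bound from the assumption on the Legendre transformation.

**Corollary 6.1** *Let $K_k^*=\pi(K\cap\mathcal M)$, where $\pi$ is linear, $\mathcal M$ is a subspace and $K$ is a proper cone. Suppose that $K$ has a logarithmically homogeneous barrier with parameter $\vartheta$ whose Legendre transformation is $\alpha$-long. Then $\vartheta+2\ge n^{-3}e^{cn/\alpha}$.*

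**Proof.** After a change of sign of its argument, the Legendre transformation is a barrier for $K^*$ with parameter $\vartheta$ (Nesterov and Nemirovski (1994), Section 2.4). Fix $\bar e\in\operatorname{int}K^*$. For $\eta>0$, let

$$Q_\eta=\{(Z,v)\in E_k\times\mathcal M^\perp:\ \pi^*Z+v+\eta\bar e\in\operatorname{int}K^*,\ |Z|<2,\ \operatorname{tr}Z<1\}.$$

This set has an $\alpha$-long barrier with parameter $\vartheta+2$. Since $(K\cap\mathcal M)^*=\operatorname{cl}(K^*+\mathcal M^\perp)$, its projection to $E_k$ contains every $Z\in K_k$ with $\operatorname{tr}Z<1$.

Conversely, each $Z$ in the projection satisfies $\langle Z,\pi u\rangle\ge-\eta\langle\bar e,u\rangle$ for all $u\in K\cap\mathcal M$. So every limit of such points as $\eta\to0$ belongs to $G_k$. The projections are uniformly bounded, and hence converge to $G_k$ in Hausdorff distance. Apply Theorem 5.1 and let $\eta\to0$. ∎

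### 6.4 The correlation polytope

**Corollary 6.2** *Let $N\ge2$. Every exact formulation of $\operatorname{conv}\{bb^T:b\in\{0,1\}^N\}$ with an $\alpha$-long barrier satisfies*

$$\vartheta\ge N^{-C}\exp\big(c(N^2/\alpha)^{1/5}\big).$$

Thus a polynomial parameter requires $\alpha=\Omega(N^2/\ln^5N)$, while the universal barrier has $\alpha=O(N^2)$.

**Proof.** Let $L=\lfloor c_1(N^2/\alpha)^{1/5}\rfloor$ and $k=\lceil\sqrt{\alpha L}\,\rceil$, where $c_1$ is a small absolute constant. We may assume that $L\ge10\log_2N$, since otherwise the claim holds for a suitable $C$.

Take a circuit of NAND gates that reads $x\in\mathbf R^{14}$ and $y\in\mathbf R^k$ as vectors of signed $L$-bit fractions. It outputs $x\otimes y$ if $|x|,|y|\le1$, and $0$ otherwise. With schoolbook arithmetic it has $O(kL^2)$ inputs and gates, which is at most $N$ when $c_1$ is small.

Let $b\in\{0,1\}^N$ assign values to these inputs and gates. In two's complement encoding, the output vector $s$ is linear in $b$, and $|s|_\infty\le2$. Hence the orthogonal projection of $ss^T$ to $E_k$ is a linear function $\pi_1(bb^T)$, of norm $O(k)$ at every vertex.

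To a gate with inputs $b_1,b_2$ and output $1-b_3$, assign the penalty $b_1b_2-2(b_1+b_2)b_3+3b_3$. The sum $\mathcal E$ of the penalties is affine in $bb^T$. It is zero on correct computations and at least 1 at all other vertices.

Add the constraint $\mathcal E(\pi(u))<2^{-L}$ to the given formulation, together with its logarithmic barrier, and compose $\pi$ with $\pi_1$. In any convex decomposition of an admitted point $\pi(u)$, the incorrect vertices have total weight below $2^{-L}$. Every convex combination of correct vertices is a limit of admitted points. We have therefore obtained an $O(k2^{-L})$-formulation of $G_k$ with an $\alpha$-long barrier of parameter $\vartheta+1$. Since $\alpha L\le n\le105N^2$, Theorem 5.1 gives the claim. ∎

## 7 Appendix. Proof of inequality (10)

Let $(1+|\theta|^2)|y|^2=1$ and $\rho=\sqrt{\Psi(\theta,y)}$. Choose signs $\bar\xi_a\in\{\pm1\}$ with $\bar\xi_a\xi_a\ge0$; in particular, $\bar\xi_0=1$. We compare $\Phi_\sigma(\theta,y)$ with its value at a consistent pair.

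$1^0$. Let $v$ be any of the blocks $v^\lambda,w^\mu$, and put $T_{ab}=\xi_av_b$ for $0\le a,b\le5$. We claim that

$$|T_{ab}-\bar\xi_a\bar\xi_bv_0|\le4\rho. \tag{16}$$

The definition of $\Psi$ gives $|T_{ab}-T_{ba}|\le\rho$ and $|T_{aa}-v_0|\le\rho$. The number

$$|T_{ab}T_{ba}|^{1/2}=|T_{aa}T_{bb}|^{1/2}$$

lies between $|T_{ab}|$ and $|T_{ba}|$, and also between $|T_{aa}|$ and $|T_{bb}|$. Hence $\big||T_{ab}|-|v_0|\big|\le2\rho$.

If $|v_0|\le\rho$, this implies (16). Otherwise $T_{bb}=|\xi_b|\,\bar\xi_bv_b$ is nonzero and has the sign of $v_0$. Then $\bar\xi_a\bar\xi_bT_{ab}=|\xi_a|\,\bar\xi_bv_b$ is zero or has the sign of $v_0$, and (16) follows again.

$2^0$. Let $\bar\lambda,\bar\mu\in\Lambda$ be nearest to $\theta_6,\theta_7$, respectively. For $\lambda\ne\bar\lambda$ we have $|\theta_6-\lambda|\ge1/(10m)$, so $|v_0^\lambda|\le10m\rho$. Similarly, $|w_0^\mu|\le10m\rho$ for $\mu\ne\bar\mu$. Put $r=v_0^{\bar\lambda}$. The last term of $\Psi$ then gives

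$$|w_0^{\bar\mu}-r|\le81m^2\rho.$$

Consider the consistent pair

$$\bar\theta=(\bar\xi,\bar\lambda,\bar\mu),\qquad\bar y=y_0e_0+rg(\bar\theta).$$

By (16) and the last estimates, each of the quantities

$$y_0,\qquad\xi_av_b^\lambda,\qquad\xi_aw_b^\mu \tag{17}$$

changes by at most $85m^2\rho$ when $(\theta,y)$ is replaced by $(\bar\theta,\bar y)$. At both pairs, all these quantities have absolute value at most 1.

$3^0$. The polynomial $\Phi_\sigma$ has $O(m^2)$ monomials, with coefficients of absolute value at most 1. Each is a product of two quantities from (17), except for the monomials $y_0\xi_3\xi_4v_5^\lambda$.

Since $|y_0\xi_3|\le1$, inequality (16) shows that such a monomial is within $4\rho$ of $\bar\xi_4\bar\xi_5\,y_0\,(\xi_3v_0^\lambda)$. Up to sign, this is again a product of two quantities from (17), and it coincides with the monomial at $(\bar\theta,\bar y)$. Therefore

$$|\Phi_\sigma(\theta,y)-\Phi_\sigma(\bar\theta,\bar y)|\le C_0m^4\rho .$$

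By (9), $\Phi_\sigma(\bar\theta,\bar y)\ge0$, and (10) follows. ∎
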